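# Larger Decision Trees Do Not Reduce the Error Blow-up in Planning from Typical Traces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Juba (2016) showed how to learn decision tree policies for factored POMDPs from the traces of a reference policy. If a policy of Strahler number $s$ fails with probability $\epsilon$, his algorithm finds one of the same Strahler number that fails with probability $O((nT)^{s-1}\epsilon)$, for $n$ attributes and horizon $T$. We ask whether a planner can do better by returning a more complicated tree. We show that it cannot, unless W[P] has randomized fixed-parameter algorithms. For every $s\ge2$ and $\delta>0$, no polynomial-time planner achieves failure probability $(nT)^{s-1-\delta}\epsilon$, even if it may return a tree of any Strahler number and any polynomial size. Thus $s-1$ is the exact exponent for planning with decision trees. The result holds when only two action sequences need to be explored and the good policy has only $(nT)^\delta$ branches. It also determines the exponent of the best approximation ratio for agnostically learning decision lists, and trees of any fixed rank, by arbitrary decision trees.

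**Keywords:** Partially Observed Markov Decision Process, Decision Tree Policies, Strahler Number, Agnostic Learning, Hardness of Approximation

## 1. Introduction

An agent that learns to act from experience must cope with the fact that even its best policy sometimes fails. Juba (2016) studied this problem when exploration is supplied by a reference policy. He gave a polynomial-time algorithm that competes with decision tree policies of any fixed Strahler number $s$. Its main weakness is that the failure probability may grow by a factor of $(nT)^{s-1}$.

That algorithm searches for its answer in the same class that it competes against. In learning theory, such a requirement is often the source of intractability, and allowing a larger representation is the usual remedy. The remedy looks promising here. The algorithm loses accuracy by accepting many tests that are each slightly unreliable, and a tree of larger Strahler number could follow each such test with further tests that check it. In this work we determine how much can be gained in this way.

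### 1.1 Formulation of the Problem

We separate the two roles of the Strahler number. We keep the promise that some Strahler-$s$ policy takes typical actions and provably reaches the goal with probability $1-\epsilon$. We let the planner return *any* decision tree policy, and its running time may be any polynomial, with a degree that depends arbitrarily on $s$. What is the smallest exponent $e$ for which it can guarantee failure probability $(nT)^e\epsilon$?

Juba observes that the best approximation ratio is unknown even for simple classifiers, and suggests choosing actions on-line to avoid the loss. To our knowledge, the question of whether larger trees already help has not been considered. A hardness result for optimizing over Strahler-$s$ trees would not answer it, since it would leave open that Strahler number $s+1$ removes the loss altogether.

### 1.2 Techniques and Results

We show that the exponent remains $s-1$ (Theorem 4). For any constants $c$ and $\delta$, we construct environments in which it is hard to distinguish the following cases:

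- some Strahler-$s$ policy fails with probability at most $(nT)^{-(s-1)+\delta}$;
- every decision tree policy with at most $(nT)^c$ branches fails with probability at least $(nT)^{-\delta}$.

In these environments the agent must guess a hidden bit from a large array of sensors, almost all of which are masked. The sensors are attached to the nodes of a monotone circuit. An unmasked sensor may lie, but a lie at a gate causes sensors at some of its predecessors to be unmasked too.

A small satisfying assignment provides a short list of sensors in which the first unmasked one is almost always truthful. This gives a Strahler-2 policy. The policy can also recognize when it is at risk, so each further Strahler level buys it another attempt.

The main work is to show that no small tree is reliable when all satisfying assignments are large. We track how much the tree must still inspect before it can certify any reading it has seen. We show that, before it finishes, it can be shown another uncertified reading. Each such reading multiplies the size of the tree by a large factor, whereas it reduces the probability of the branch by a much smaller one. The tree therefore runs out of branches while it is still quite likely to be wrong.

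The proof is self-contained and does not use PCPs. In Section 4 we extend it to somewhat superpolynomial running times.

## 2. Preliminaries

We first recall the planning model, and then describe the circuits used in our reduction. Logarithms are base two.

### 2.1 Decision Tree Policies and Typical Actions

We use the model of Juba (2016). A state of the POMDP is a vector in $\{0,1\}^n$. An observation is obtained by replacing some of its entries with $*$, in a way that may depend on the state.

A *decision tree policy* has binary test nodes and unary action nodes. A test asks whether a given entry of the current observation equals a given value in $\{0,1,*\}$. Each branch takes at most $T$ actions. The *size* of a tree is its number of leaves.

A leaf has *Strahler number* one. A node whose two children have the same number $j$ has number $j+1$, and any other node takes the maximum over its children. The Strahler number of a tree is that of its root, and its *rank* is one less.

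An action sequence is *$\mu$-typical* if the reference policy $\Pi^*$ takes it with probability at least $\mu$. A CNF is *$(1-\epsilon)$-testable* if, with probability at least $1-\epsilon$, every one of its clauses contains a literal that is observed to be true.

Restricting the inputs only strengthens a lower bound. We therefore take the background knowledge to be empty and assume that $\Pi^*$ ignores its observations.

**Definition 1 (Tree planner)** *A* tree planner for Strahler number $s$ with blow-up $\alpha(n,T)$ *is a randomized algorithm that receives $n,T,\mu,\epsilon$, an action set, a goal DNF, and weighted traces of $\Pi^*$. Suppose that there are*

1. *a policy $\Pi$ of Strahler number at most $s$ that takes $\mu$-typical action sequences, and*
2. *a CNF that is $(1-\epsilon)$-testable on the traces of $\Pi$, from which each branch of $\Pi$ can be shown to imply the goal by a treelike resolution proof of Strahler number at most $s$.*

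*Then, with probability at least $2/3$, the algorithm must write out a decision tree policy that fails with probability at most $\alpha(n,T)\epsilon$. It is* polynomial-time *if its running time is polynomial in $n,T,1/\mu,1/\epsilon$ and the sizes of the action set and goal.*

The output is restricted only by the time needed to write it. In these terms, the known upper bound is as follows.

**Theorem 2 (Juba, 2016, Theorem 10)** *For each fixed $s$, there is a polynomial-time tree planner for Strahler number $s$ with blow-up $O((nT)^{s-1})$.*

We will also use decision trees as classifiers on $\{0,1,*\}^N$, with the same tests and with leaves labeled $0$ or $1$. A classifier is *ordered* if the indices tested along each branch are nondecreasing.

### 2.2 Monotone Circuits

Our circuits consist of inputs, AND gates with one or two predecessors, and OR gates with zero, one, or two predecessors. An OR gate with no predecessors is the constant false. The output is always a gate.

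Each node has one or two *requirements*, which are sets of predecessors:

- an AND gate has a singleton requirement for each predecessor;
- an OR gate has one requirement, consisting of all its predecessors;
- an input has one requirement, the empty set.

A set $U$ of nodes *forces* $v$ if $v\in U$, or if every requirement of $v$ contains a node forced by $U$. Thus a set of inputs satisfies the circuit exactly when it forces the output.

The *cone* of $v$ consists of $v$ and all nodes with a path to $v$. Whether $U$ forces $v$ depends only on $U\cap\mathrm{cone}(v)$. Forcing is also transitive: if $U$ forces every member of $U'$, and $U'$ forces $v$, then $U$ forces $v$.

**Assumption 3** *No bounded-error randomized algorithm decides, in time $f(k)|C|^{O(1)}$ for a computable $f$, whether a monotone circuit $C$ is satisfied by a set of at most $k$ inputs.*

This problem is complete for W[P] (Abrahamson et al., 1995). It includes $k$-Dominating Set as a special case, and the assumption follows from the randomized Exponential Time Hypothesis.

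## 3. Hardness of Planning with Decision Trees

We now show that the exponent in Theorem 2 cannot be improved.

**Theorem 4 (Larger trees do not help)** *Fix $s\ge2$ and $0<\delta\le1$. Under Assumption 3, there is no polynomial-time tree planner for Strahler number $s$ with blow-up $(nT)^{s-1-\delta}$.*

*This holds even if there are two actions, $\mu=1/2$, the goal is a single observed attribute, and the promised policy has size at most $(nT)^\delta$. We may also require either that $T=1$ or that $n\le\log^2T$.*

We need two lemmas. The first produces a circuit whose gap is nearly as large as its number of inputs. It combines the hashing argument of Marx (2013) with the use of dispersers by Umans (1999).

**Lemma 5** *Let $C$ be a monotone circuit with $m$ inputs, let $h\ge k\ge1$, and put $d=\lceil\log m\rceil+2$. In randomized time $(2h)^{O(k)}|C|^{O(1)}$ we can construct a monotone circuit $H$ with $2h$ inputs such that:*

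1. *If $C$ is satisfied by at most $k$ inputs, then $H$ is satisfied by at most $kd$ inputs.*
2. *Otherwise, with probability at least $1-2\cdot4^{-h}$, no set of at most $h$ inputs satisfies $H$.*

**Proof** Assign to each $i\in[m]$ a list of $d$ independent uniform elements of $[2h]$. For $Y\subseteq[2h]$, let $X(Y)$ be the set of $i$ whose entire list lies in $Y$. Independently choose $4h$ random functions $\chi:[m]\to[4h^2]$, and define

$$H(Y)=\bigwedge_\chi\ \bigvee_{R\subseteq[4h^2],\ |R|=k} C\bigl(X(Y)\cap\chi^{-1}(R)\bigr).$$

This is a monotone circuit of the stated size.

If a set $X^*$ of at most $k$ inputs satisfies $C$, let $Y$ be the union of their lists. For each $\chi$, any $R\supseteq\chi(X^*)$ satisfies the disjunction. This proves the first part.

For the second, fix $Y$ with $|Y|\le h$. The probability that $|X(Y)|\ge2h$ is at most $(m2^{-d})^{2h}\le16^{-h}$. If $|X(Y)|<2h$, each $\chi$ is injective on $X(Y)$ with probability at least $1/2$, so the probability that none is injective is at most $16^{-h}$. For an injective $\chi$, every set $X(Y)\cap\chi^{-1}(R)$ has at most $k$ elements, and hence $H(Y)$ is false. A union bound over the at most $4^h$ choices of $Y$ completes the proof. ∎

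The second lemma is our main technical result. We prove it in Section 3.1.

**Lemma 6** *Let $r\ge1$, $b\ge3$, $t\ge r$ and $h\ge4^{8t^2b}$ be integers. Let $H$ be a monotone circuit with $2h$ inputs and $M$ nodes, and put*

$$K=M^{8t^2},\qquad N=K^{b+2}.$$

*There is a distribution on pairs $(x,y)\in\{0,1,*\}^N\times\{0,1\}$, samplable in time $\mathrm{poly}(N)$ given $H$, in which $x$ has at most $6t$ unmasked entries, such that:*

1. *If $H$ is satisfied by at most $h^{1/b}$ inputs, some ordered classifier of Strahler number at most $r+1$ and size at most $K^{3r}$ has error at most $K^{-(b-2)r}$.*
2. *If no set of at most $h$ inputs satisfies $H$, every classifier of size at most $K^{t-1}$ has error at least $1/K$.*

**Proof (of Theorem 4)** Suppose such a planner exists, and that on the restricted instances it runs in time $(nT/\epsilon)^c$ for an integer $c\ge1$. Set

$$r=s-1,\qquad b=\lceil7r/\delta\rceil,\qquad t=cs(b+3)+1.$$

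Given $(C,k)$, apply Lemma 5 with $h=(4^{8t^2}kd)^b$, and apply Lemma 6 to the resulting circuit. Put $\epsilon=K^{-(b-2)r}$.

*The environment.* Choose $T=1$ or $T=N$, and divide the coordinates of $x$ into $T$ consecutive groups of equal size. The initial state stores a sample $(x,y)$ as $y$ together with the list of unmasked entries of $x$. The state also contains a clock, an attribute $\mathit{win}$, and $N/T$ display attributes.

At step $i$ the display shows the $i$th group of $x$, masked where $x$ is masked. All other attributes are masked. The actions are $0$ and $1$, and the first $T-1$ actions only advance the clock. The $T$th action sets $\mathit{win}$ to true exactly when it equals $y$, and $\mathit{win}$ is then revealed. The goal is $\mathit{win}$.

The reference policy takes action $0$ for $T-1$ steps and then a uniformly random action. Both of its action sequences are $1/2$-typical.

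This construction uses $n\le N/T+20t\log N$ attributes. Hence $K^{b+2}\le nT\le K^{b+3}$, and $n\le\log^2T$ when $T=N$. In particular, the planner's time bound is at most $K^{t-1}$.

*Completeness.* Suppose $C$ is satisfied by at most $k$ inputs. Since $kd\le h^{1/b}$, Lemma 6 gives an ordered classifier with error at most $\epsilon$. We turn it into a policy by taking action $0$ between groups and using the leaf's label as the $T$th action. This policy has Strahler number at most $s$, takes typical actions, and has size at most $K^{3r}\le(nT)^\delta$.

For each branch, form the clause "the literals of this branch imply $\mathit{win}$." On a successful trace, every such clause has an observed true literal, so their conjunction is $(1-\epsilon)$-testable. Each required implication is itself one of the clauses. Its negation is therefore refuted by unit propagation, with Strahler number at most two.

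The promise of Definition 1 thus holds. With probability at least $2/3$, the planner returns a policy with failure probability at most

$$(nT)^{r-\delta}\epsilon\le K^{(b+3)(r-\delta)-(b-2)r}\le K^{-2}.$$

*Soundness.* Suppose $C$ has no such satisfying set, and that the construction of Lemma 5 succeeds. Any policy yields a classifier by resolving its tests of hidden attributes and cutting each branch at its $T$th action. Branches with fewer actions always fail, and may be labeled arbitrarily. This increases neither size nor error. By Lemma 6, every policy that can be written in $K^{t-1}$ steps fails with probability at least $1/K$.

*Time complexity.* We run the planner on simulated traces for $K^{t-1}$ steps, and reject if it returns no policy. Otherwise, $O(K)$ fresh episodes distinguish failure probability at most $K^{-2}$ from at least $1/K$, with confidence $0.99$. This decides $(C,k)$ with bounded error in time $K^{O(t)}$.

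Since $b$ and $t$ are constants, this time is $(kd)^{O(k)}|C|^{O(1)}$. As $(\log m)^{O(k)}\le f(k)m$ for a computable $f$, we have contradicted Assumption 3. ∎

### 3.1 The Sensor Distribution

**Proof (of Lemma 6)** Let $L$ be the least integer with $h^L\ge K^b$. Since $M\ge h\ge4^{8t^2b}$, we have $L-1<\frac12\log M$. Consequently,

$$L\ge2,\qquad 2^{L+1}\le M,\qquad 1024t^2\le M,\qquad K^b\le h^L\le MK^b.$$

*The composed circuit.* Take the complete $2h$-ary tree of depth $L$. Place a copy of the gates of $H$ at each internal vertex, reading the outputs of the vertex's children. Place an input at each leaf, and call these inputs *sources*.

Give each node at depth $j$ the weight $p(v)=h^{-j}$, and write $p(U)$ for the total weight of a set $U$. We use $r$ disjoint copies $F_1,\dots,F_r$ of this circuit, with outputs $o_1,\dots,o_r$.

Each $F_i$ has at most $2M(2h)^L\le M^3K^b$ nodes. Summing over depths gives

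$$p(\mathrm{cone}(v))\le M2^{L+1}p(v)\le M^2p(v).\tag{1}$$

Every $u\in\mathrm{cone}(v)$ has $p(u)\le p(v)$, and every node belongs to at most $M(L+1)\le M^2$ cones.

*The distribution.* Attach $2tK$ coordinates of $x$, called *sensors*, to each node. There are at most $N$ sensors in total, and the remaining coordinates are always masked. Order the sensors first by the index $i$ of $F_i$, and then by a topological order of the nodes. We draw $(x,y)$ as follows.

1. Choose $y\in\{0,1\}$ and $J\in\{0,\dots,t-1\}$ uniformly.
2. Start a list with $o_1,\dots,o_r$. Repeat $J$ times: choose a uniform position in the list, holding a node $v$, and append a node $u\in\mathrm{cone}(v)$ chosen with probability $p(u)/p(\mathrm{cone}(v))$. The nodes on the list are *marked*.
3. Each marked node independently becomes a *liar* with probability $1/2$. Each liar chooses one of its requirements uniformly. A node is *revealed* if it is marked or belongs to a chosen requirement.
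4. Each output $o_i$ selects its first sensor. Every other node independently selects a uniform sensor of its own.
5. The selected sensor of a revealed node reads $1-y$ if the node is a liar, and $y$ otherwise. All other sensors read $*$.

At most $2t$ nodes are marked, so at most $6t$ are revealed.

***Completeness.*** Fix a satisfying set for $H$ of at most $h^{1/b}$ inputs. Following these inputs down from $o_i$ selects at most $h^{L/b}$ sources. Let $S_i$ be the set of nodes that they force. Then $o_i\in S_i$, and every requirement of every gate in $S_i$ meets $S_i$. Also,

$$|S_i|\le M(L+1)h^{L/b}\le M^3K.$$

Let $\mathcal T_{r+1}$ be a leaf. For $i\le r$, the tree $\mathcal T_i$ scans the sensors of $S_i$ in order, asking of each whether it reads $0$ and whether it reads $1$. At the first positive answer, it returns the reading if the node is a gate, and continues as $\mathcal T_{i+1}$ if the node is a source. A positive answer always occurs, since $o_i$ is revealed.

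The classifier $\mathcal T_1$ is ordered. Each scan raises the Strahler number by at most one, so its Strahler number is at most $r+1$. Its size is at most $(4tK\cdot M^3K+1)^r\le K^{3r}$.

If the first revealed node of $S_i$ is a gate, it is not a liar. Otherwise its chosen requirement would contain an earlier revealed node of $S_i$. So $\mathcal T_1$ errs only if every $S_i$ contains a revealed source.

Call a node *dangerous* if it is a source in some $S_i$ or has such a source as a predecessor. An error requires a marked dangerous node in every $F_i$. The outputs are not dangerous, and the dangerous nodes of $F_i$ have total weight at most

$$Mh^{L/b}\cdot h^{1-L}\le M^2K^{1-b}.$$

Condition on $J$ and on the list positions chosen in step 2. The marks in different circuits $F_i$ are then independent. A step from $v$ chooses $u$ with probability at most $p(u)/p(v)$, and $u$ lies in at most $M^2$ cones. By induction, a mark obtained in $\ell$ steps from $o_i$ equals $u$ with probability at most $M^{2\ell}p(u)$. The error is therefore at most

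$$\bigl(tM^{2t}\cdot M^2K^{1-b}\bigr)^r\le K^{-(b-2)r}.$$

***Soundness.*** Suppose that no set of at most $h$ inputs satisfies $H$. For a set $U$ of nodes, define the remaining relative cost of forcing $v$ by

$$c_U(v)=\frac{\min\{p(X):U\cup X\text{ forces }v\}}{p(v)}.$$

This cost can only decrease as $U$ grows, and it is zero exactly when $U$ forces $v$. We first show that

$$c_\varnothing(v)\ge1/M\quad\text{for every node }v.\tag{2}$$

By induction from the sources, forcing the output of a copy at depth $j$ takes weight at least $h^{-j}$. Indeed, the forcing set either contains a gate of that copy, or forces more than $h$ of its children's outputs, whose cones are disjoint. To force an arbitrary gate at depth $j$, the set must contain a gate of its copy or force at least one child's output. This takes weight at least $h^{-j-1}$, which proves (2).

Now fix a classifier of size at most $K^{t-1}$, and put $\theta_j=M^{-3j-1}$. We will construct a family of inputs that reach distinct leaves, and then show that many of these leaves are reached with both values of $y$.

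*Scenarios.* A *scenario* $\omega$ of level $j$ consists of:

- an input with $r+j$ unmasked sensors, belonging to distinct nodes, which we call its marked nodes;
- an initial segment of that input's path through the classifier, called its *opening*;
- a weight $W(\omega)$.

Let $U(\omega)$ be the set of unmarked nodes that have more than $jK$ distinct sensors tested during the opening. We maintain the invariant

$$c_{U(\omega)}(v)\ge\theta_j\quad\text{for every marked node }v.\tag{3}$$

There is one scenario of level zero. In it, the first sensor of each $o_i$ reads $0$, the opening is empty, and the weight is one. It satisfies (3) by (2).

Consider a scenario of level $j<t$. Let $u_1,\dots,u_\ell$ be the unmarked nodes outside $U(\omega)$ that have more than $(j+1)K$ sensors tested on its whole path, listed in the order in which they pass this count. Put

$$U_i=U(\omega)\cup\{u_1,\dots,u_i\}.$$

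If $U_\ell$ forces no marked node, we call the scenario *final*, and it has no children.

Otherwise, let $\tau$ be the least index at which some marked node $v$ has $c_{U_\tau}(v)<\theta_{j+1}$, and fix such a $v$. By (3), $\tau\ge1$. Call $u_i$ *eligible* if

$$i\le\tau,\qquad u_i\in\mathrm{cone}(v),\qquad c_{U_{i-1}}(u_i)\ge\theta_{j+1}.$$

We claim that the set $E$ of eligible nodes satisfies

$$p(E)\ge\theta_{j+1}p(v).\tag{4}$$

For each ineligible $u_i\in\mathrm{cone}(v)$ with $i\le\tau$, choose a set of weight less than $\theta_{j+1}p(u_i)$ that forces $u_i$ together with $U_{i-1}$. Also choose a set of weight less than $\theta_{j+1}p(v)$ that forces $v$ together with $U_\tau$. Let $X$ be the union of these sets and $E$.

By induction on $i$, the set $U(\omega)\cup X$ forces every $u_i\in\mathrm{cone}(v)$ with $i\le\tau$. Here we use that the cone of such a node lies inside the cone of $v$. It follows that $U(\omega)\cup X$ forces $v$. By (3) and (1),

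$$\theta_jp(v)\le p(X)\le p(E)+\theta_{j+1}(M^2+1)p(v).$$

Since $\theta_j=M^3\theta_{j+1}$, this proves (4).

*Children.* For each eligible $u_i$, number its sensors in the order in which the path first tests them. Consider those numbered $jK+1,\dots,(j+1)K$. Each is first tested after the opening, because $u_i\notin U(\omega)$. Each is also first tested before $u_i$ passes the count $(j+1)K$.

For each of these $K$ sensors we create one child $\omega'$ of level $j+1$. It unmasks that sensor with a value that changes the outcome of the sensor's first test. Such a value exists for each of the three kinds of test. The child's opening ends with this test and its new outcome, and its weight is

$$W(\omega')=W(\omega)\,\frac{p(u_i)}{Kp(v)}.$$

By the order in which the nodes were listed, $U(\omega')\subseteq U_{i-1}$. Thus (3) holds for the old marked nodes by the minimality of $\tau$, and for $u_i$ by its eligibility.

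*Counting scenarios.* The children of a scenario leave its path at distinct tests, all after its opening. The path of every descendant begins with its ancestor's opening. Hence all scenarios reach distinct leaves.

A scenario of level $t$ has weight at most $K^{-t}$. There are at most $K^{t-1}$ leaves, so these scenarios have total weight at most $1/K$.

On the other hand, by (4), the children of a nonfinal scenario of level less than $t$ have total weight at least $\theta_t$ times its own. By induction on the level, the final scenarios and the level-$t$ scenarios together have weight at least $\theta_t^{\,t}\ge M^{-4t^2}$. Therefore

$$\sum_{\omega\text{ final}}W(\omega)\ge M^{-4t^2}-1/K\ge\tfrac12M^{-4t^2}.\tag{5}$$

*Final scenarios cause errors.* Let $\omega$ be final, of level $j<t$. Since $U_\ell$ forces no marked node, each marked node $v$ has a requirement $A_v$ disjoint from $U_\ell$. Every unmarked member of $A_v$ has at most $(j+1)K\le tK$ sensors tested on the path, so at least half of its sensors are untested.

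Consider the following event in the sampling procedure.

- The bit $y$ differs from the label of the leaf reached by $\omega$, and $J=j$. This has probability $1/(2t)$.
- Step 2 repeats the choices of $v$ and $u_i$ by which $\omega$ was built, and each newly marked node selects the sensor used in $\omega$. By (1), each repetition has probability at least
$$\frac1{2t}\cdot\frac{p(u_i)}{M^2p(v)}\cdot\frac1{2tK}.$$
- A marked node is a liar exactly when its reading in $\omega$ differs from $y$. Each liar $v$ chooses $A_v$, and each unmarked member of a chosen requirement selects an untested sensor. These choices have probability at least $16^{-(r+j)}\ge256^{-t}$.

On this event, $x$ agrees with $\omega$ on every tested sensor. It therefore reaches the same leaf and is misclassified. The event has probability at least

$$W(\omega)(1024t^2M^2)^{-t}\ge W(\omega)M^{-3t}.$$

The events for different final scenarios are disjoint, since they lead to different leaves. By (5), the error is at least $\frac12M^{-4t^2-3t}\ge M^{-8t^2}=1/K$. ∎

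### 3.2 Discussion

Masked values are not essential to Lemma 6. We may replace each sensor by two Boolean attributes, indicating whether it reads $0$ and whether it reads $1$. The good classifier uses only these tests, and the lower bound already allows them. The proof of Theorem 4 then gives the following.

**Corollary 7** *Fix $r\ge1$ and $\delta>0$. Suppose an algorithm receives examples from a distribution on $\{0,1\}^n\times\{0,1\}$ on which some tree of rank at most $r$ has error at most $\epsilon$. Under Assumption 3, it cannot in general find, in time $\mathrm{poly}(n,1/\epsilon)$ and with probability $2/3$, any decision tree with error at most $n^{r-\delta}\epsilon$.*

The case $r=1$ concerns decision lists. For every $r$, the exponent matches the case $T=1$ of Theorem 2.

The factor $(nT)^{s-1}$ arises in Juba's analysis as a bound on the number of branches of the returned policy. One might hope to replace it by the number of branches of the best policy. Theorem 4 rules this out as well, since its promised policy has only $(nT)^\delta$ branches.

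We stress that the theorem concerns planners that write out trees. An agent that knows the composed circuit can act well without knowing a satisfying assignment. It looks for a revealed gate each of whose requirements contains an unrevealed node, and returns that gate's reading. Such a gate is never a liar, and in the completeness case one exists with probability at least $1-\epsilon$. Our reduction can give the composed circuit to the tree planner too, without affecting the proof. On these instances, given the model, the loss is thus due entirely to the tree representation.

## 4. Extension to Superpolynomial Time

Lemma 6 does not require $t$ to be constant. By letting it grow, we can exclude trees of superpolynomial size under a stronger assumption.

**Theorem 8** *Suppose that 3-SAT on $\nu$ variables has no bounded-error algorithm running in time $2^{o(\nu)}$. Then Theorem 4 also holds for planners running in time $(nT/\epsilon)^{o(\log^{1/10}(nT))}$.*

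**Proof** Divide the variables of a 3-CNF into $k=\lceil\sqrt\nu\rceil$ blocks of at most $k$ variables. Let $C$ have an input for each block and each assignment to that block. It accepts a set that contains an assignment to every block and, for every clause, an assignment satisfying that clause. Then $|C|=2^{O(k)}$, and $C$ is satisfied by at most $k$ inputs exactly when the formula is satisfiable.

Follow the proof of Theorem 4 with the same $r$ and $b$, but with $t=\lceil\nu^{1/12}\rceil$. We obtain

$$\log h=O(t^2),\qquad \log M=O(t^2k),\qquad \log K=O(t^4k)=O(\nu^{5/6}).$$

Since $nT/\epsilon=K^{O(1)}$, the planner runs in time $K^{o(t)}$, which is at most $K^{t-1}$ for large $\nu$. The completeness and soundness arguments apply unchanged. We therefore decide satisfiability in time $K^{O(t)}=2^{O(\nu^{11/12})}$, a contradiction. ∎

## 5. Relationship to Other Work

The closest work is that of Juba (2016), whose upper bound we match. His planner adapts the algorithm of Ehrenfeucht and Haussler (1989), which learns trees of fixed rank in polynomial time when there is no noise.

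Earlier lower bounds for agnostic learning of related classes give much smaller ratios. Feldman et al. (2012) rule out every constant ratio for learning monomials by halfspaces, and hence for learning decision lists by decision lists. Their result also excludes weak learning, which ours does not.

For Red-Blue Set Cover, which corresponds to learning disjunctions by disjunctions, the work of Dinur and Safra (2004) gives hardness within $2^{\log^{1-o(1)}n}$. Chlamtáč et al. (2023) obtain essentially $n^{1/4}$ under the Hypergraph Dense-vs-Random Conjecture. These results do not allow arbitrary trees as hypotheses.

Disjunctions admit ratios of about $n^{1/3}$ (Awasthi et al., 2010; Chlamtáč et al., 2023), and the latter algorithm returns a disjunction. Corollary 7 shows that no comparable improvement is possible for decision lists if the output is a tree.

Alekhnovich et al. (2008) and Koch et al. (2023) prove hardness of learning decision trees by larger decision trees. Vardi (2026) proves representation-independent hardness under subexponential LWE. These results concern noiseless examples, so their targets necessarily have unbounded rank. They do not address the approximation ratio at a fixed rank.

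Several of our ingredients have earlier sources. In addition to the ideas of Marx and Umans in Lemma 5, we use self-composition of monotone circuits, as in Alekhnovich et al. (2001) and Alekhnovich and Razborov (2008). The latter also use the hardness of W[P] to obtain lower bounds for treelike proof search. Our count of scenarios is in the spirit of the Prover–Delayer games of Pudlák and Impagliazzo (2000) and their weighted form (Beyersdorff et al., 2013). The new ingredients are the sensor distribution and the use of forcing costs to keep every observed reading uncertain against an adaptive tree.

## 6. Future Directions

Juba's question about on-line action selection remains open. Theorem 4 shows that any polynomial-time improvement of the exponent must abandon explicit trees. A natural next class consists of policies whose branches may merge, such as OBDDs. Our argument does not apply to them, since it relies on distinct scenarios reaching distinct leaves.

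It would also be interesting to determine how large a tree is needed before the exponent does improve. Theorem 8 excludes only slightly superpolynomial sizes, and we do not know whether size $(nT)^{O(\log nT)}$ already helps.
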